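\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\title{Robust Non-Existence of the Value in Differential Games Involving Continuous and Impulse Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted, zero-sum, deterministic differential games in which both players have continuous and impulse controls, with nonlinear jumps and state-dependent costs. We show that existence of a value at every state is not a generic property, and that the lower value can exceed the upper value. For every dimension $n$ and every $d<n$ we construct a smooth game satisfying Isaacs' condition, with one jump map per player, for which this reversal occurs on a set of Hausdorff dimension greater than $d$. Randomization does not restore a value there, and the associated quasi-variational inequalities have no bounded continuous viscosity solution. All this persists under small Lipschitz perturbations among games with one jump map per player. When the perturbations may also depend on impulses chosen in convex cones, we obtain open sets of Lipschitz games with no bounded continuous solution if $n\geq2$, and with reversed values at some state if $n\geq5$.
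\end{abstract}

\noindent\textbf{Keywords:} Zero-sum differential game, Impulse control, Non-anticipative strategy, Quasi-variational inequality, Genericity, Hausdorff dimension.

\medskip
\noindent\textbf{AMS Classifications (2020):} 49N70, 49N25, 49L25, 91A23, 37C45.

\section{Introduction}

This paper concerns two-player, zero-sum, deterministic differential games in which each player acts through a continuous control and through impulses. Without impulses the theory is classical. For bounded Lipschitz data, the lower and upper values of Elliott and Kalton \cite{EK} are continuous viscosity solutions of Hamilton-Jacobi-Bellman-Isaacs equations, the first does not exceed the second, and they agree under Isaacs' condition; see Evans and Souganidis \cite{ES} and Bardi and Capuzzo-Dolcetta \cite[Chapter VIII]{BC}. Games in which one player uses impulses were treated by Yong \cite{Y} and by El Farouq, Barles and Bernhard \cite{EBB}.

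When both players can jump, each may undo the move of the other, and the usual remedy is a restriction on the costs. Cosso \cite{C} considers stochastic games with additive jumps and assumes an inequality linking the two costs. For switching games, Djehiche, Hamad\`ene and Morlais \cite{DHM} exclude \emph{free loops}, that is, cycles of moves with zero net cost. Perninge \cite{P} allows state-dependent jumps and costs, lets one player randomize, and requires nearly closed cycles to have a net cost bounded away from zero.

We work with the model of El Asri and Lalioui \cite{EL}. The state obeys
\begin{equation}\label{S}\tag{S}
\left\{
\begin{aligned}
&y(0^-)=x\in\R^n,\qquad \dot y(t)=b\bigl(y(t);\theta_1(t),\theta_2(t)\bigr)\ \text{between impulses};\\
&y\mapsto\Gamma(y,\xi_m):=y+g_\xi(y,\xi_m)\ \text{at time }\tau_m,\text{ unless }\tau_m\in\{\rho_k\}_k;\\
&y\mapsto\Delta(y,\eta_k):=y+g_\eta(y,\eta_k)\ \text{at time }\rho_k.
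\end{aligned}
\right.
\end{equation}
Player-$\xi$ (he) chooses $\theta_1(\cdot)$ and $(\tau_m,\xi_m)_m$, with $\xi_m$ in a cone $U$. Player-$\eta$ (she) chooses $\theta_2(\cdot)$ and $(\rho_k,\eta_k)_k$, with $\eta_k$ in a cone $V$. He maximizes, and she minimizes,
\begin{equation}\label{J}\tag{$J$}
J=\int_0^\infty e^{-\lambda t}f(y;\theta_1,\theta_2)\,dt-\sum_{m:\,\tau_m\notin\{\rho_k\}}e^{-\lambda\tau_m}c(y,\xi_m)+\sum_k e^{-\lambda\rho_k}\chi(y,\eta_k),
\end{equation}
where $\lambda>0$ and each cost is evaluated at the state from which the jump is made. The corresponding quasi-variational inequalities (QVIs) are
\begin{gather}
\min\Bigl\{\max\bigl[\lambda v+H(x,Dv),\,v-\N v\bigr],\,v-\M v\Bigr\}=0,\label{L}\tag{L}\\
\max\Bigl\{\min\bigl[\lambda v+H(x,Dv),\,v-\M v\bigr],\,v-\N v\Bigr\}=0,\label{U}\tag{U}
\end{gather}
with the obstacles
\[
\M v(x)=\sup_{\xi\in U}\bigl[v(\Gamma(x,\xi))-c(x,\xi)\bigr],\qquad
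\N v(x)=\inf_{\eta\in V}\bigl[v(\Delta(x,\eta))+\chi(x,\eta)\bigr].
\]
Here $H$ is either $H^-(x,p)=\inf_{\theta_1}\sup_{\theta_2}(-p\cdot b-f)$ or $H^+(x,p)=\sup_{\theta_2}\inf_{\theta_1}(-p\cdot b-f)$, so there are four QVIs. Isaacs' condition is $H^-=H^+$.

It is stated in \cite{EL} that, under Isaacs' condition and with no restriction on loops, the two values $V^-$ and $V^+$ coincide with the unique bounded uniformly continuous solution. Remark 1 of that paper observes that even the inequality $V^-\leq V^+$ is not evident. The proof of continuity, however, treats as uniform a constant that depends on the number of impulses \cite[Proposition 1 and Theorem 2]{EL}. One might still expect the statement to hold for generic data. In a switching game with constant costs, for instance, free loops occur only on finitely many hyperplanes of costs.

We prove that the statement fails on open sets of data, and that $V^-\leq V^+$ fails with it. Theorem \ref{T1} concerns games with one jump map per player. In every dimension it gives a neighborhood of a smooth game in which $V^+<V^-$ on a set of nearly full Hausdorff dimension and the QVIs have no bounded continuous solution. Theorem \ref{T2} allows the perturbations to depend on the impulses as well. It gives open sets with no bounded continuous solution when $n\geq2$, and with $V^+<V^-$ somewhere when $n\geq5$. In these spaces, therefore, no hypothesis satisfied by a dense set of data can imply the conclusion of \cite{EL}.

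The obstruction is a family of long exchanges of impulses that need not be periodic. When the jumps are expanding, the initial state encodes an arbitrary sequence of cheap and expensive moves. However the costs are perturbed, some sequences keep the net payment bounded. In Theorem \ref{T1} the corresponding states are surrounded by nested shells won alternately by the two players. Whoever aims at the smaller shell wins, as in Wald's game of naming the larger integer \cite{W}.

Continuous-time games in which neither side has a winning non-anticipative strategy are known: Bollob\'as, Leader and Walters \cite{BLW} construct a pursuit game of this kind in a specially built metric space. We know of no earlier example among discounted differential games with bounded Lipschitz data. The use of an invariant Cantor set to make a coincidence persistent goes back to Newhouse \cite{N}, and our shells are akin to the fractal basin boundaries of \cite{MGOY}. The distortion and dimension estimates below are standard tools of hyperbolic dynamics.

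Section \ref{S2} defines the game and states the theorems. Section \ref{S3} studies finite exchanges of impulses. Sections \ref{S4} and \ref{S5} prove Theorems \ref{T1} and \ref{T2}.

\section{Statement of the Game and Main Results}\label{S2}

\subsection{Controls, Strategies and Values}

Let $A,B$ be non-empty compact subsets of a Euclidean space. Let $U\subset\R^p$ and $V\subset\R^q$ be convex cones that contain $0$ and are different from $\{0\}$. A \emph{control} of player-$\xi$ consists of a measurable map $\theta_1:\R^+\to A$ and a finite or infinite sequence $(\tau_m,\xi_m)$. The times $\tau_m\geq0$ are non-decreasing, each bounded interval contains finitely many of them, and $\xi_m\in U\setminus\{0\}$. Controls of player-$\eta$ are defined likewise with $B$ and $V$.

Simultaneous impulses of one player are executed in order. An impulse of player-$\xi$ at an instant when player-$\eta$ acts is cancelled at no cost. We write $y(t)$ for the state after all jumps at time $t$.

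\begin{definition}\label{D1}
A non-anticipative strategy maps the opponent's controls to the player's own controls in such a way that, for every $t>0$, controls that agree on $[0,t]$ have images that agree on $[0,t]$. Let $\mathcal A$ and $\mathcal B$ be the sets of these strategies for player-$\xi$ and player-$\eta$. With $u$ and $w$ ranging over their respective controls, the lower and upper values are
\[
V^-(x)=\inf_{\beta\in\mathcal B}\sup_u J\bigl(x;u,\beta(u)\bigr),\qquad
V^+(x)=\sup_{\alpha\in\mathcal A}\inf_w J\bigl(x;\alpha(w),w\bigr).
\]
\end{definition}

In every play used below one player jumps finitely often. The meaning given to $J$ when both series diverge is therefore irrelevant.

Our strategies will be \emph{stepwise}, in the following sense. The player always holds an instruction, made of a constant continuous control and at most one scheduled impulse. At a revision instant $s$ he replaces it, with effect strictly after $s$. The decision to revise and the new instruction depend only on the play on $[0,s]$. Revision instants do not accumulate, and a revision at $s=0$ leaves the continuous control unchanged.

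A stepwise strategy is non-anticipative. It can also be played against any non-anticipative strategy of the opponent: keep the current instruction forever, compute the opponent's answer, find the next revision instant $s$, and revise. By Definition \ref{D1} this does not alter the play on $[0,s]$. Iterating produces a control whose answer is exactly the one observed. In particular, a payoff guaranteed by a stepwise strategy bounds both $V^-$ and $V^+$.

Viscosity solutions are understood as in \cite{EL}. A continuous function $v$ solves a QVI if its left-hand side, with $Dv$ replaced by $D\phi$, is non-positive at local maxima and non-negative at local minima of $v-\phi$, for all $\phi\in C^1(\R^n)$.

\subsection{Assumptions}

We write $\|\cdot\|$ for the maximum norm on $\R^n$, $e_1,\dots,e_n$ for the standard basis, and $Q_r=[-r,r]^n$. Impulses are measured in the $\ell^1$ norm $|\cdot|$. A \emph{game} is a list $(b,f,g_\xi,g_\eta,c,\chi)$ satisfying the hypotheses of \cite{EL}:
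\begin{itemize}
\item[]\textbf{[H$_{b,f}$]} $b$ and $f$ are bounded, continuous, and Lipschitz in $x$ uniformly in the controls;
\item[]\textbf{[H$_g$]} $g_\xi$ and $g_\eta$ are Lipschitz in $x$ uniformly in the impulse;
\item[]\textbf{[H$_{c,\chi}$]} $c$ and $\chi$ have positive infima, are subadditive in the impulse, and are Lipschitz in $x$ uniformly in the impulse.
\end{itemize}
A \emph{reset game} is a game in which $g_\xi,g_\eta,c,\chi$ do not depend on the impulse. Each player then has a single jump map.

The \emph{distance} between two games, possibly infinite, is the largest of the following numbers: the uniform norms of the differences of the six data, and the Lipschitz constants of the differences of $g_\xi,g_\eta,c,\chi$. These constants are taken jointly in state and impulse, for the sum of the two norms. Balls for this distance are also open in the uniform $C^k$ topologies, $k\geq1$.

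\subsection{Main Results}

\begin{theorem}\label{T1}
Let $n\geq1$, $0<d<n$, $\lambda>0$ and $A=B=[-1,1]^n$. There is a reset game with $C^\infty$ data, satisfying Isaacs' condition, such that every sufficiently close reset game has the following properties:
\begin{enumerate}[i.]
\item There is a compact set $K\subset\R^n$ of Hausdorff dimension greater than $d$ on which
\[
V^+\leq-5\qquad\text{and}\qquad V^-\geq5;
\]
\item Both $V^-$ and $V^+$ are discontinuous at every point of $K$;
\item None of the four QVIs has a bounded continuous viscosity solution.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $\lambda>0$, and let $A,B,U,V$ be any sets as in Section \ref{S2}.
\begin{enumerate}[i.]
\item If $n\geq2$, there is a game satisfying Isaacs' condition such that, for every sufficiently close game, both values are discontinuous and none of the four QVIs has a bounded continuous viscosity solution. Its data are $C^\infty$ if $U$ and $V$ are the non-negative orthants.
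\item If $n\geq5$, there is a game with Lipschitz data, satisfying Isaacs' condition, such that every sufficiently close game has a state $x^*$ with $V^+(x^*)\leq-5$ and $V^-(x^*)\geq5$.
\end{enumerate}
\end{theorem}

The conclusions hold whether or not the perturbed game satisfies Isaacs' condition. They therefore also give non-empty open subsets of the class of games that do.

After rescaling time we assume $\lambda=1$. Let $R(t)$ be the sum of the costs paid by player-$\eta$ on $[0,t]$ minus the sum of those paid by player-$\xi$. By Fubini's theorem,
\begin{equation}\label{score}
J=\int_0^\infty e^{-t}\bigl(f+R(t)\bigr)\,dt .
\end{equation}

\section{Finite Exchanges of Impulses}\label{S3}

From now on all games satisfy $|f|\leq21$. A jump that costs its author at least $49$ is called a \emph{blunder}.

\subsection{Useful Lemmas}

The next definition describes an exchange in which player-$\xi$ has the last word.

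\begin{definition}\label{ladder}
A ladder for player-$\xi$ consists of real numbers $r_0,\dots,r_{m-1}$ and non-empty closed convex sets $S_0,\dots,S_m$. These sets are alternately called home rungs and away rungs, $S_m$ being a home rung. We require:
\begin{enumerate}[i.]
\item On a home rung $S_j$ we have $f\geq19$. There is $h>0$ such that, from each point of $S_j$ and in the absence of jumps, some constant $\theta_1$ keeps the state in $S_j$ for a time $h$, whatever $\theta_2(\cdot)$. If $x\in S_j$, $\eta\in V$ and $\chi(x,\eta)<49$, then
\[
j<m,\qquad \Delta(x,\eta)\in S_{j+1},\qquad\chi(x,\eta)\geq r_j.
\]
\item An away rung $S_j$ is compact. For each of its points there are a neighborhood $O$ and $\xi\in U\setminus\{0\}$ such that, for all $x\in O$,
\[
\chi(x,\cdot)\geq49,\qquad\Gamma(x,\xi)\in S_{j+1},\qquad -c(x,\xi)\geq r_j.
\]
\item $r_0+\dots+r_j\geq-7$ for all $j<m$.
\end{enumerate}
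A point is $\xi$-winning if it lies in the first rung of such a ladder. Exchanging the players and replacing $f$ by $-f$ defines ladders for player-$\eta$ and $\eta$-winning points.
\end{definition}

\begin{lemma}\label{L1}
Suppose that the state is $\xi$-winning at the start of the game, or at an instant $s>0$, possibly between two simultaneous impulses of player-$\eta$. Then player-$\xi$ has a stepwise continuation for which the remaining payoff, discounted to that moment, is at least $11$. Symmetrically, from an $\eta$-winning state player-$\eta$ can hold it to at most $-11$. In particular $V^\pm\geq11$ at $\xi$-winning points and $V^\pm\leq-11$ at $\eta$-winning points.
\end{lemma}

\begin{proof}
On a home rung player-$\xi$ does not jump, and he renews the constant control of Definition \ref{ladder}.i every $h$ units of time. On reaching an away rung he keeps his continuous control and schedules the impulse of Definition \ref{ladder}.ii. He takes the delay positive, at most $1/(40m)$, and so short that the state stays in $O$. After a blunder of his opponent he never jumps again.

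Any jump of player-$\eta$ from $O$ is a blunder, including one that cancels his impulse. Until a blunder occurs, each jump thus moves the state up one rung. The net payment $R$, counted from the starting moment, stays at least $-7$. Hence $f+R\geq12$ on home rungs, $f+R\geq-28$ during the delays, and $f+R\geq21$ after a blunder. The delays add up to at most $1/40$, so \eqref{score} gives at least $11$.

The proof for player-$\eta$ is the same, except that her impulses cannot be cancelled.
\end{proof}

\begin{lemma}\label{L2}
Let $v$ be a bounded continuous viscosity solution of one of the four QVIs. Then $v\geq12$ at $\xi$-winning points and $v\leq-12$ at $\eta$-winning points.
\end{lemma}

\begin{proof}
For each of the four QVIs, at a local minimum of $v-\phi$ we have
\begin{equation}\label{alt}
v\geq\N v,\qquad\text{or}\qquad v\geq\M v\ \text{ and }\ v\geq\max_{\theta_1}\min_{\theta_2}(D\phi\cdot b+f).
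\end{equation}
The symmetric alternative holds at local maxima, so it suffices to treat $\xi$-winning points. In this proof distances are Euclidean, and $\langle x\rangle=(1+x\cdot x)^{1/2}$.

\textbf{Step 1: $|v|\leq21$.} Let $x^\kappa$ minimize $v+\kappa\langle\cdot\rangle$. Then $v(x^\kappa)\to\inf v$ as $\kappa\to0$. Since $\N v\geq\inf v+\inf\chi$, the second case of \eqref{alt} holds for small $\kappa$. It gives $v(x^\kappa)\geq-21-C\kappa$, with $C$ depending only on $b$. The upper bound is symmetric.

Now fix a ladder and put $\mu_j=\inf_{S_j}v$.

\textbf{Step 2: Home rungs.} Let $S_j$ be a home rung, $\pi$ the projection onto it, and $x\in S_j$. For fixed $\kappa>0$ let $y^k$ minimize
\[
v+\kappa\langle\cdot\rangle+k\dist(\cdot,S_j)^2 .
\]
The last term is $C^1$ because $S_j$ is convex. Along a subsequence $y^k\to\bar y\in S_j$, and $v(\bar y)\leq v(x)+\kappa\langle x\rangle$. Comparing $y^k$ with $\pi y^k$ shows that $k\dist(y^k,S_j)^2\to0$.

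The control $\theta_1$ that keeps the state in $S_j$ from $\pi y^k$ satisfies
\[
(y^k-\pi y^k)\cdot b(\pi y^k;\theta_1,\theta_2)\leq0\qquad\text{for all }\theta_2\in B.
\]
If the second case of \eqref{alt} holds for infinitely many $k$, the Lipschitz continuity of $b$ and $f$ therefore yields $v(\bar y)\geq19-C\kappa$.

Otherwise there are $\eta_k\in V$ with
\[
v(y^k)+1/k\geq v\bigl(\Delta(y^k,\eta_k)\bigr)+\chi(y^k,\eta_k).
\]
By Step 1, $\chi(y^k,\eta_k)\leq43$, so $\chi(\bar y,\eta_k)<49$ for large $k$. Hence $j<m$ and $\Delta(\bar y,\eta_k)$ lies in the compact set $S_{j+1}$, near which $v$ is uniformly continuous. It follows that $v(\bar y)\geq r_j+\mu_{j+1}$.

Letting $\kappa\to0$, we get $\mu_m\geq19$, and $\mu_j\geq\min\{19,r_j+\mu_{j+1}\}$ for the other home rungs.

\textbf{Step 3: Away rungs.} Let $x$ belong to an away rung $S_j$. The minimizers $y^k$ of $v+k\dist(\cdot,x)^2$ converge to $x$. For large $k$ they lie in $O$, where $\N v\geq28>v$. By \eqref{alt}, $v(y^k)\geq\M v(y^k)\geq r_j+\mu_{j+1}$. Thus $\mu_j\geq r_j+\mu_{j+1}$.

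Backward induction and Definition \ref{ladder}.iii give $\mu_0\geq19-7$.
\end{proof}

\begin{corollary}\label{C1}
If $x$ is a limit both of $\xi$-winning and of $\eta$-winning points, then $V^-$ and $V^+$ are discontinuous at $x$, and none of the four QVIs has a bounded continuous viscosity solution.\qed
\end{corollary}

\subsection{Exchanges with Bounded Net Cost}

Our two constructions share the following geometry. Put $o=10e_1$ and $D_\pm=\{x:\pm x_1\geq5\}$. Let $I$ be a finite alphabet with a sign $\sigma:I\to\{-1,1\}$ that takes both values equally often. Let $C_i\subset Q_2$, $i\in I$, be disjoint closed boxes with centers $a^i$. Let $\Lambda$ be a diagonal matrix whose diagonal entries lie in $\{0\}\cup[4,\infty)$.

\begin{definition}\label{duel}
A game is a duel if $\pm f\geq19$ on $D_\pm$, $c\geq49$ on $D_+$, $\chi\geq49$ on $D_-$, and, for $y\in C_i$,
\begin{equation}\label{model}
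\begin{aligned}
\Delta(o+y,0)&\approx-o+\Lambda(y-a^i),&\qquad\chi(o+y,0)&\approx2+\sigma(i),\\
\Gamma(-o+y,0)&\approx o+\Lambda(y-a^i),&\qquad c(-o+y,0)&\approx2-\sigma(i).
\end{aligned}
\end{equation}
Here $\approx$ means that the difference has uniform norm and Lipschitz constant at most $1/100$ on $C_i$.
\end{definition}

A \emph{chain} with word $i_0\dots i_{m-1}$ is a sequence $x^j=(-1)^jo+y^j$, $0\leq j\leq m$, such that $y^j\in C_{i_j}$ for $j<m$, $y^m\in Q_2$, and
\[
x^{j+1}=\Delta(x^j,0)\ \text{ for even }j,\qquad x^{j+1}=\Gamma(x^j,0)\ \text{ for odd }j.
\]
Infinite chains are defined in the same way. By \eqref{model},
\begin{equation}\label{chain}
y^{j+1}=\Lambda(y^j-a^{i_j})+E_j(y^j),
\end{equation}
where $E_j$ denotes the error in the relevant jump map. The \emph{payments} of the chain are $\varphi_j=\chi(x^j,0)$ for even $j$ and $\varphi_j=-c(x^j,0)$ for odd $j$.

The errors in the costs can accumulate along a given word. The next lemma, which is the source of robustness, compensates for them by choosing the word according to the game.

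\begin{lemma}\label{L3}
For every duel there is a tree $\mathcal T$ of words, rooted at the empty word, in which each word has exactly $\#I/2$ one-letter extensions, and such that every chain with word in $\mathcal T$ satisfies
\[
|\varphi_l+\dots+\varphi_j|\leq6\qquad(0\leq l\leq j<m).
\]
\end{lemma}

\begin{proof}
Take two chains with the same word of length $m$, and let $d_j\leq4$ be the distance between their $j$-th points. Let $0<j<m$. We use \eqref{chain} at step $j$ for the coordinates that $\Lambda$ expands, and at step $j-1$ for those that it annihilates. This gives
\[
d_j\leq\tfrac14d_{j+1}+\tfrac1{400}d_j+\tfrac1{100}d_{j-1}.
\]
Hence $\sum_jd_j\leq8+\frac12\sum_jd_j$, that is, $\sum_jd_j\leq16$.

For a word $w$ of length $m$, let $\Sigma(w)$ be the set of values of $\sum_{j<m}(\varphi_j-2(-1)^j)$ over all chains with word $w$. By \eqref{model} and the last estimate,
\[
\operatorname{diam}\Sigma(w)\leq\tfrac{16}{100},\qquad
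\Sigma(wi)\subset\Sigma(w)+\sigma(i)+\bigl[-\tfrac1{100},\tfrac1{100}\bigr].
\]
If $\Sigma(w)$ contains a non-negative number, extend $w$ by all letters of sign $-1$. Otherwise extend it by all letters of sign $+1$. By induction $\Sigma(w)\subset[-2,2]$ throughout the resulting tree. All sums $\varphi_0+\dots+\varphi_j$ then lie in $[-2,4]$, and the claim follows.
\end{proof}

\section{Non-Existence of the Value for Reset Games}\label{S4}

\subsection{The Game and Its Shells}

Let $N\geq4$ be even. Let $a^i$, $i\in I$, be the centers of the $N^n$ cubes of side $2/N$ that tile $Q_1$, and give the sign $+1$ to half of them. Put
\[
C_i=a^i+Q_{1/(2N)},\qquad\Lambda=6N\,\mathrm{Id}.
\]
The boxes $C_i$ lie in $Q_1$ and are at least $1/N$ apart.

Choose a smooth function $\nu:\R\to[0,1]$ equal to $1$ on $[5,\infty)$ and to $0$ on $(-\infty,-5]$, and set
\[
b=\nu(x_1)\theta_1+\bigl(1-\nu(x_1)\bigr)\theta_2,\qquad f=40\nu(x_1)-20 .
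\]
Isaacs' condition holds, and each player steers in the half-space that favors that player. Choose smooth compactly supported $g_\xi,g_\eta$ and smooth $c,\chi:\R^n\to[1,50]$ for which \eqref{model} holds with equality, and such that
\[
\chi=50\ \text{ outside }o+Q_{3/2},\qquad c=50\ \text{ outside }-o+Q_{3/2}.
\]

\emph{For the rest of this section, fix any reset game at distance less than $1/100$ from this one.} It is a duel. Let $\Omega$ be the set of infinite branches of its tree $\mathcal T$.

For $y'\in Q_2$, the map $y\mapsto a^i+(y'-E_j(y))/(6N)$ is a contraction of $C_i$ into itself. So \eqref{chain} has inverse branches $\psi_{j,i}:Q_2\to C_i$. They are injective and Lipschitz with constant $1/(6N-1)$. Consequently each $\omega\in\Omega$ is the word of exactly one infinite chain $(x^j(\omega))_{j\geq0}$, and $x^0(\omega)$ is continuous in $\omega$. We define the compact set
\[
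K=\{x^0(\omega):\omega\in\Omega\}.
\]

\begin{lemma}\label{L4}
The Hausdorff dimension of $K$ is at least $s_N=\log(N^n/2)/\log(6N+1)$.
\end{lemma}

\begin{proof}
Suppose that $\omega$ and $\omega'$ first differ at index $j$. Their $j$-th points lie in different boxes, so
\[
\|x^0(\omega)-x^0(\omega')\|\geq\ell_j:=N^{-1}(6N+1)^{-j}.
\]
Give equal probabilities to the extensions of each word of $\mathcal T$, and let $\mu$ be the induced measure on $K$. If a Borel set $F$ has diameter in $[\ell_{j+1},\ell_j)$, the points of $F\cap K$ share their first $j+1$ letters. Hence
\[
\mu(F)\leq(N^n/2)^{-j-1}\leq(N\operatorname{diam}F)^{s_N}.
\]
By the mass distribution principle \cite[Chapter 4]{F}, a set carrying such a probability measure has dimension at least $s_N$.
\end{proof}

Fix $\omega\in\Omega$ and write $x^j=x^j(\omega)$. For $0\leq l<m$ define
\[
\Psi_{l,m}=(-1)^lo+\psi_{l,\omega_l}\circ\dots\circ\psi_{m-1,\omega_{m-1}},\qquad Z_{l,m}=\Psi_{l,m}(\partial Q_2).
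\]
We call the compact sets $Z_{l,m}$ \emph{shells}.

\begin{lemma}\label{L5}
The shells have the following properties:
\begin{enumerate}[i.]
\item $Z_{l,m}$ converges to $\{x^l\}$ as $m\to\infty$, and every non-constant continuous path starting at $x^l$ meets $Z_{l,m}$ for all large $m$;
\item The points of $Z_{l,m}$ are $\xi$-winning if $m$ is even and $\eta$-winning if $m$ is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\Psi_{l,m}$ is continuous and injective, and $x^l\in\Psi_{l,m}(Q_1)$. By invariance of domain, $\Psi_{l,m}(\operatorname{int}Q_2)$ is an open neighborhood of $x^l$. Its boundary lies in $Z_{l,m}$ and its diameter tends to zero. This proves i.

Let $m$ be even. A point of $Z_{l,m}$ is the $l$-th point of a chain $\hat x^0,\dots,\hat x^m$ with word $\omega_0\dots\omega_{m-1}$ and with $\hat x^m\in o+\partial Q_2$. Let $\varphi_j$ be the payments of this chain. For $l\leq j\leq m$ we take as rung a small closed cube $S_j$ centered at $\hat x^j$. The even indices give the home rungs, and $r_j=\varphi_j-1/m$.

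Since $\chi(\hat x^m)>49$, we can choose $S_m$ so that $\chi\geq49$ on it. Going backward, continuity lets us choose $S_j$ so small that, on a neighborhood of it, the $j$-th jump lands in $S_{j+1}$ with payment at least $r_j$. The away rungs lie inside $D_-$, where $\chi\geq49$.

The home rungs lie inside $D_+$, where $\|b-\theta_1\|\leq1/100$. Player-$\xi$ stays in such a cube by taking each coordinate of $\theta_1$ equal to $\pm1$, directed toward the center, with $h$ equal to half the radius. Finally, Lemma \ref{L3} gives $r_l+\dots+r_j\geq-7$. So $S_l,\dots,S_m$ is a ladder. The case of odd $m$ is symmetric.
\end{proof}

\subsection{Reversal of the Two Values}

\begin{proposition}\label{P1}
Let the initial state be $x^0\in K$. There are stepwise strategies $\alpha_m$ of player-$\xi$ ($m\geq4$ even) and $\beta_m$ of player-$\eta$ ($m\geq3$ odd) such that:
\begin{enumerate}[i.]
\item For every $\beta\in\mathcal B$, the play of $\alpha_m$ against $\beta$ has $J\geq5$ for all large $m$;
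\item For every $\alpha\in\mathcal A$, the play of $\beta_m$ against $\alpha$ has $J\leq-5$ for all large $m$.
\end{enumerate}
The payoffs of the $\alpha_m$ are uniformly bounded below, and those of the $\beta_m$ are uniformly bounded above.
\end{proposition}

\begin{proof}
Put $t_0=1/100$.

\textbf{Step 1: The strategies $\alpha_m$.} The \emph{reference control} of player-$\xi$ is $\theta_1\equiv e_1$ with a single impulse at time $t_0$. The strategy $\alpha_m$ follows it until the first instant $s$ at which player-$\eta$ blunders or the state lies in $Z_{0,m}\cup Z_{1,m}\cup Z_{2,m}$. It then drops any pending impulse. After a blunder it never jumps again. Otherwise it continues as in Lemma \ref{L1}, which applies by Lemma \ref{L5}.

A shell cannot be reached at time $0$ without a blunder. Indeed $x^0$ and $x^1$ lie on no shell, since their chain never reaches $\pm o+\partial Q_2$. In all cases the payoff of $\alpha_m$ is at least $-21-\sup c$.

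\textbf{Step 2: The switch comes early.} Fix $\beta\in\mathcal B$. The play of the reference control against $\beta$ does not depend on $m$, and it agrees with the play of $\alpha_m$ up to time $s$. We claim that, for all large $m$, $s\leq2t_0$ and player-$\xi$ has paid at most $4$ by then.

Suppose first that player-$\eta$ does not jump at time $0$. Then the first impulse of the play comes at a positive time. Before it the state leaves $x^0$, because $\dot y_1\geq99/100$. Lemma \ref{L5}.i gives $s<t_0$ for large $m$.

Suppose next that she jumps at time $0$, which takes the state to $x^1\in D_-$. There are three cases.
\begin{itemize}
\item She jumps again at a time in $[0,t_0]$. The first such jump starts from $D_-$ and is a blunder. So $s\leq t_0$, and player-$\xi$ has paid nothing.
\item She does not, and the state is not constant on $[0,t_0)$. Then it meets $Z_{1,m}$ before $t_0$ for large $m$.
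\item She does not, and the state is constant on $[0,t_0)$. Then player-$\xi$ jumps from $x^1$ to $x^2$ at time $t_0$ and pays at most $4$. Her impulse times are locally finite, so her next impulse comes strictly later. Before it the state leaves $x^2$, and so it meets $Z_{2,m}$ before $2t_0$ for large $m$.
\end{itemize}
This proves the claim. For such $m$ we have $f+R\geq-25$ before $s$. Afterwards either Lemma \ref{L1} applies, or a blunder has made $f+R\geq24$. By \eqref{score},
\[
J\geq-25s+(11-4)e^{-s}\geq5 .
\]

\textbf{Step 3: The strategies $\beta_m$.} Player-$\eta$ jumps once at time $0$, paying at most $4$, and uses $\theta_2\equiv e_1$. When the state first lies in $Z_{1,m}$ she continues as in Lemma \ref{L1}. The payoff is always at most $25$.

Fix $\alpha\in\mathcal A$, and consider its answer to the control made of that one jump and $\theta_2\equiv e_1$. Impulses of player-$\xi$ at time $0$ are cancelled, and his next one comes at a positive time. Before it the state leaves $x^1$. For all large odd $m$ it therefore meets $Z_{1,m}$ before $t_0$, and the same computation gives $J\leq-5$.
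\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Since $s_N\to n$, we may choose $N$ with $s_N>d$. Part i follows from Lemma \ref{L4} and Proposition \ref{P1}. Parts ii and iii follow from Lemma \ref{L5} and Corollary \ref{C1}.
\end{proof}

\begin{remark}\label{R1}
Randomization does not restore a value on $K$. Let $\beta$ be drawn at random from $\mathcal B$, in any way that makes its payoffs against the $\alpha_m$ measurable. Proposition \ref{P1} and Fatou's lemma give $\liminf_m\mathbb E\,J(\alpha_m,\beta)\geq5$. Likewise $\limsup_m\mathbb E\,J(\alpha,\beta_m)\leq-5$ for a random $\alpha$. So, whenever stepwise deviations are allowed, there is no $\varepsilon$-Nash equilibrium with $\varepsilon<5$, pure or mixed.
\end{remark}

\section{Games with Impulses of Variable Size}\label{S5}

If a perturbation lets a player adjust the landing point, the player can aim directly at a shell, and the argument of Section \ref{S4} breaks down. We now arrange that every adjustment, and every delay, pushes the state toward the opponent's winning points.

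\subsection{Non-Existence of Continuous Solutions}

Let $n\geq2$, $\delta=1/200$ and $\varepsilon=10^{-3}$. Take $I=\{-1,1\}$, $\sigma(i)=i$, $a^i=ie_2$, $\Lambda=\operatorname{diag}(8,4,0,\dots,0)$ and
\[
C_i=\bigl\{y:\ |y_2-i|\leq\tfrac38,\ |y_k|\leq\tfrac\delta2\text{ for }k\neq2\bigr\}.
\]
With $\nu$ as before, define
\begin{gather*}
b=\bigl(2\nu(x_1)-1\bigr)e_1,\qquad f=40\nu(x_1)-20,\\
\Gamma(x,\xi)=\Gamma^0(x)-|\xi|e_1,\qquad c(x,\xi)=c^0(x)+50|\xi|/\delta,\\
\Delta(x,\eta)=\Delta^0(x)+|\eta|e_1,\qquad\chi(x,\eta)=\chi^0(x)+50|\eta|/\delta.
\end{gather*}
Let $\zeta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $y\in a^i+Q_{1/2}$ we prescribe
\begin{align*}
\Delta^0(o+y)&=-o+\Lambda(y-a^i),&\chi^0(o+y)&=2+i+\delta y_1+50\zeta(y_1/\delta),\\
\Gamma^0(-o+y)&=o+\Lambda(y-a^i),&c^0(-o+y)&=2-i-\delta y_1+50\zeta(-y_1/\delta).
\end{align*}
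Using smooth cutoffs supported near these boxes, we interpolate the maps with the identity and the costs with the constant $50$. Then $c^0,\chi^0\geq1/2$, and
\[
\chi^0\geq50\ \text{ on }D_-\cup\{x_1\geq10+\delta\},\qquad c^0\geq50\ \text{ on }D_+\cup\{x_1\leq-10-\delta\}.
\]
These data form a game satisfying Isaacs' condition. They are smooth when $U$ and $V$ are orthants, on which $|\cdot|$ is linear.

Fix any game at distance less than $\varepsilon$ from this one. It is a duel, and its tree $\mathcal T$ has a single infinite branch $\omega$.

\begin{lemma}\label{L6}
There is an infinite chain with word $\omega$.
\end{lemma}

\begin{proof}
We solve the first two coordinates of \eqref{chain} backward and the others forward:
\begin{equation}\label{fix}
y^j_k=a^{\omega_j}_k+\frac{y^{j+1}_k-E_j(y^j)_k}{\Lambda_{kk}}\quad(k=1,2),\qquad y^{j+1}_k=E_j(y^j)_k\quad(k\geq3),
\end{equation}
with $y^0_k=0$ for $k\geq3$. The errors $E_j$ have uniform norm and Lipschitz constant at most $\varepsilon$. The right-hand sides therefore map $\prod_jC_{\omega_j}$ into itself, and they contract the supremum distance by the factor $(1+\varepsilon)/4$. The fixed point is the required chain.
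\end{proof}

Consider the closed convex cone $\mathcal C=\{z\in\R^n:\|z\|=z_1\}$.

\begin{proposition}\label{P2}
Let $(x^j)$ be any infinite chain with word $\omega$, and let $\bar z\in\mathcal C\setminus\{0\}$. Then $x^0+\bar z$ is $\xi$-winning. If $\bar z_1\leq20\delta$, then $x^0-\bar z$ is $\eta$-winning.
\end{proposition}

\begin{proof}
Let $m$ be the first even index with $2^m\bar z_1\geq3\delta/2$. Put $r_j=\varphi_j$ and
\[
S_j=x^j+\begin{cases}\{z\in\mathcal C:\ z_1\geq2^j\bar z_1\},&j\text{ even (home)},\\ \{z\in\mathcal C:\ 2^j\bar z_1\leq z_1\leq20\delta\},&j\text{ odd (away)}.\end{cases}
\]
These sets are non-empty for $j\leq m$, and Definition \ref{ladder}.iii follows from Lemma \ref{L3}. Since $\frac38+20\delta<\frac12$, the explicit formulas of the unperturbed game apply near $x^j+z$ whenever $\|z\|\leq20\delta$.

\textbf{Step 1: Home rungs.} In $D_+$ every velocity is within $\varepsilon$ of $e_1$, and so lies in $\mathcal C$. Hence a home rung is invariant under all continuous controls.

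A jump of player-$\eta$ from $x^j+z\in S_j$ is a blunder unless $z_1<3\delta/2$ and $|\eta|<\delta$. If these inequalities hold, then $j<m$, and $z':=\Delta(x^j+z,\eta)-x^{j+1}$ satisfies
\begin{equation}\label{cone}
\bigl\|z'-\Lambda z-|\eta|e_1\bigr\|\leq\varepsilon(z_1+|\eta|).
\end{equation}
So $z'_1\geq(8-\varepsilon)z_1+(1-\varepsilon)|\eta|$, while the other coordinates of $z'$ are at most $(4+\varepsilon)z_1+\varepsilon|\eta|$ in absolute value. Thus $z'$ is interior to $\mathcal C$, and $2^{j+1}\bar z_1<z_1'<20\delta$. The jump lands in $S_{j+1}$, and
\[
\chi(x^j+z,\eta)-\varphi_j\geq(\delta-\varepsilon)z_1+(50/\delta-\varepsilon)|\eta|\geq0 .
\]

\textbf{Step 2: Away rungs.} Let $x^j+z\in S_j$ with $j$ odd. The estimate \eqref{cone}, for $\Gamma$ and a zero impulse, shows that $\Gamma(x^j+z,0)$ is interior to $S_{j+1}$. The term containing $\zeta$ vanishes both at $x^j$ and at $x^j+z$, so
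\[
-c(x^j+z,0)\geq\varphi_j+(\delta-\varepsilon)z_1>\varphi_j .
\]
Both facts persist for nearby points and a small $\xi\neq0$. Moreover $\chi\geq49$ near $S_j$. This proves the first assertion.

For the second, use the rungs $x^j-\{\cdots\}$. The upper bound $20\delta$ is now imposed at even indices, the odd indices give the home rungs, and $m$ is the first odd index with $2^m\bar z_1\geq3\delta/2$. The same estimates apply with the players exchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}.i]
Take the chain of Lemma \ref{L6}. For small $t>0$, the point $x^0+te_1$ is $\xi$-winning and the point $x^0-te_1$ is $\eta$-winning. Apply Corollary \ref{C1}.
\end{proof}

\subsection{Non-Existence of the Value}

\begin{proof}[Proof of Theorem \ref{T2}.ii]
Let $n\geq5$. Put $\vartheta(t)=t\sin(\log t)$ for $t>0$ and $\vartheta(t)=0$ for $t\leq0$. This function is $2$-Lipschitz. By means of a cutoff supported in $Q_3$, modify the unperturbed game so that, on $Q_2$, $b=e_5$, $c^0=\chi^0=1$ and
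\[
\Gamma^0(x)=o+\bigl(4x_1+\vartheta(x_5)\bigr)e_1+4x_2e_2,\qquad
\Delta^0(x)=o+\bigl(4x_3+\vartheta(x_5)\bigr)e_1+4x_4e_2 .
\]
Fix a game at distance less than $\varepsilon$ from the modified one. Nothing has been modified on $D_\pm$, so Proposition \ref{P2} remains valid. Its home rungs are invariant under all controls. A player can therefore keep one constant continuous control throughout, and Lemma \ref{L1} applies after a jump at time $0$ as well.

\textbf{Step 1: The state $x^*$.} We seek $x^*\in Q_1$, with $x_k^*=0$ for $k\geq5$, such that both $\Gamma(x^*,0)$ and $\Delta(x^*,0)$ begin infinite chains with word $\omega$. Write \eqref{fix} for two sequences $(y^j)$ and $(\tilde y^j)$, and replace the initial conditions by
\[
o+y^0=\Gamma(x^*,0),\qquad o+\tilde y^0=\Delta(x^*,0).
\]
As in \eqref{fix}, we solve the first two coordinates of these equations for $(x_1^*,x_2^*)$ and $(x_3^*,x_4^*)$, dividing by $4$. The remaining coordinates prescribe $y^0_k$ and $\tilde y^0_k$ for $k\geq3$. The resulting map preserves the product of the boxes and again contracts by the factor $(1+\varepsilon)/4$. Its fixed point gives $x^*$.

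\textbf{Step 2: The first jump.} Start from $x^*$. Before the first jump and for $t\leq\delta$ we have $\|y(t)-x^*-te_5\|\leq\varepsilon t$. A first jump at such a time $t$ therefore lands at
\[
\Gamma(x^*,0)+\bigl(\vartheta(t)-|\xi|\bigr)e_1\qquad\text{or}\qquad\Delta(x^*,0)+\bigl(\vartheta(t)+|\eta|\bigr)e_1,
\]
up to an error of at most $(t+|\xi|)/100$ or $(t+|\eta|)/100$, respectively.

Call $t\in(0,\delta]$ \emph{high} if $\vartheta(t)=t$ and \emph{low} if $\vartheta(t)=-t$. Both kinds accumulate at $0$. Impulses are non-zero, so Proposition \ref{P2} shows the following:
\begin{itemize}
\item The state becomes $\xi$-winning if player-$\eta$ jumps at time $0$ or at a high time, or if player-$\xi$ jumps at a high time with $|\xi|\leq t/2$;
\item The state becomes $\eta$-winning if player-$\xi$ jumps at time $0$ without blundering, or if player-$\eta$ jumps at a low time with $|\eta|\leq t/2$.
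\end{itemize}

\textbf{Step 3: The values.} Fix $\beta\in\mathcal B$ and consider its answer to a constant control without impulses. If this answer has an impulse at time $0$, player-$\xi$ continues as in Lemma \ref{L1}. Otherwise its first impulse time is positive or infinite. He then jumps at an earlier high time $t$, with an impulse so small that $|\xi|\leq t/2$ and his cost is at most $2$. By non-anticipativity she does not jump before $t$. Whether his jump is executed or is replaced by hers, the state becomes $\xi$-winning. In every case
\[
J\geq-21\delta+(11-2)e^{-\delta}\geq5,
\]
and so $V^-(x^*)\geq5$.

Given $\alpha\in\mathcal A$, player-$\eta$ argues in the same way with low times. If player-$\xi$ blunders at time $0$, she never jumps, and $J\leq21-49$. Hence $V^+(x^*)\leq-5$.
\end{proof}

\section{Conclusion}

When both players control nonlinear jumps with state-dependent costs, Isaacs' condition does not ensure a value, a continuous solution of the QVIs, or even the inequality $V^-\leq V^+$. Each of these failures can survive all small perturbations of the data. This also limits the two developments proposed in \cite{EL}, discrete-time approximation and the construction of Nash equilibria. For the games of Theorem \ref{T1}, no continuous approximations can converge locally uniformly to either value, and by Remark \ref{R1} there is no equilibrium from the states of $K$.

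Our theorems concern existence at every initial state, and they do not exclude results valid at almost every state. The proofs of the reversal use the rule in \eqref{S} that a jump can be answered only at a later instant. Theorem \ref{T2}.ii also uses the rule that impulses are non-zero, and its central game is Lipschitz but not smooth. The statements about the QVIs depend on neither rule. We leave open whether Theorem \ref{T2}.ii holds near a smooth game or in lower dimension.

\end{document}
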